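# Global convergence and performance of the Givens parametrized eigenspace algorithm for lock-free covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regalia's algorithm estimates dominant eigenvectors by coupled stochastic gradient steps on Givens angles. Delmas's analysis of it rests on global stability of the associated ordinary differential equation (ODE). We show that convergence of this ODE can fail on an open set of initial points, and we introduce an explicit generic condition on the covariance matrix, called lock-freeness. We consider simple dominant eigenvalues and stationary Gaussian data, vector-valued or from a delay line, with spectral density bounded above and away from zero. For a lock-free covariance, the algorithm converges almost surely from every initial point whenever the gains are nonincreasing, $\sum\gamma_k=\infty$ and $\gamma_k\log k\to0$. For independent data and nonincreasing gains, these two conditions are also necessary. With a small fixed gain $\gamma$, the Gaussian misadjustment law holds from every initial point and at every time beyond $C\gamma^{-1}\log(1/\gamma)$, and this order is optimal. Without lock-freeness, either the optimal angles form a continuum or some initial point needs at least $\gamma^{-6/5}$ iterations. The noise is not required to excite the unstable directions.

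## 1. Introduction

Adaptive eigenvector estimators are basic tools in array processing and spectral analysis. Most gradient methods must restore orthonormality after each update. Regalia [15] built it into the estimator by updating the angles of a product of Givens rotations.

Delmas [6] analyzed this algorithm. His Result 1 states that the optimal angles are globally asymptotically stable for the associated ODE. From it he infers almost sure convergence for decreasing gains and a Gaussian error law for a small fixed gain, noting that the limit theorem he uses is established only for a unique global attractor. However, the non-dominant eigenvectors are also equilibria, and the singularities of the parametrization create whole manifolds of further equilibria. We shall see that these can trap the algorithm.

Later work does not settle the question.

- Global bounds for Oja's method [1,8] use its representation as a normalized matrix product, which the angle recursion lacks.
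- The effect of a parametrization on critical points is studied in [9]. Wiedmann et al. [18] discuss gimbal lock in eigenvalue problems. Their convergence theorem assumes a parametrization without singular points.
- Classical avoidance of unstable equilibria [3,4,13] and the escape bounds of [17] require noise that excites an unstable direction. The fixed-gain theory of Li and Wu [10] also uses excitation to discard unstable roots.
- Qiu et al. [14] dispense with excitation, but they require an initial point with a density and their conclusion is asymptotic.

Excitation does fail here. For a delay line of length two, the update at either eigenvector is proportional to $\xi_k^2-\xi_{k-1}^2$. This sequence telescopes, so its long-run variance is zero.

We characterize exactly when the singularities create critical points with no direction of positive curvature. When they do not, we prove convergence from *every* initial point, and a Gaussian law after a transient of optimal order, for the Gaussian models of Section 2. In place of excitation, we show that a bounded number of samples moves the angles in all directions, even though a delay line receives only one new number per step. The proof uses Ax's transcendence theorem [2].

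Several ideas are borrowed. The thinness of the set of points that linger near a saddle is used in [7], and pathwise in [14]. Deriving densities from a rank condition is classical [12, Ch. 7]. The condition $\gamma_k\log k\to0$ is familiar from the ODE method [3].

Section 2 defines the algorithm and locks. Section 3 treats the ODE and decreasing gains, and Section 4 a fixed gain. Section 5 gives classes of lock-free matrices and a counterexample. The lemmas are proved in the appendices.

Throughout, $e_j$ is the $j$th coordinate vector, $\mathrm{vol}$ is Lebesgue measure and $\gamma_k>0$. Positive constants $c,C$ may change from line to line. They may depend on the dimensions and on the law of the data, but not on the initial point.

## 2. Parametrization and locks

Let $\Gamma=\mathrm E[x_kx_k^T]$ have order $n$ and orthonormal eigenvectors $v_1,\dots,v_n$. We fix $1\le m<n$ and always assume
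$$\lambda_1>\dots>\lambda_m>\lambda_{m+1}\ge\dots\ge\lambda_n .$$
The observations follow one of two models.

**(M1)** $(x_k)$ is a centered stationary Gaussian vector process whose spectral density matrix lies between $cI$ and $CI$. This includes independent observations.

**(M2)** $x_k=O(\xi_k,\dots,\xi_{k-n+1})^T$, where $(\xi_k)$ is a centered stationary Gaussian scalar process with spectral density between $c$ and $C$, and $O$ is a fixed orthogonal matrix with $O_{11}\ne0$. With $O=I$, this includes the temporal models of [6] that have no spectral zero.

For $\theta\in(\mathbb R/2\pi\mathbb Z)^{N-1}$ put $c_j=\cos\theta_j$ and $s_j=\sin\theta_j$. In $\mathbb R^N$ define
$$u^1=e_1,\qquad u^{j+1}=c_ju^j+s_je_{j+1},\qquad t_j=-s_ju^j+c_je_{j+1}.$$
With $u=u^N$ and $T=[t_1,\dots,t_{N-1}]$, the matrix $[T,u]$ is the orthogonal Givens product of [6], and
$$\partial_ju=\rho_jt_j,\qquad \rho_j=\prod_{l>j}c_l. \tag{1}$$
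We call $\theta$ *regular* if $\rho_1\neq0$, and *singular* otherwise.

Stage $i$ has angles $\Theta_i$ and dimension $N=n-i+1$. The parameter $\Theta=(\Theta_1,\dots,\Theta_m)$ ranges over a torus $\mathbb T$ of dimension $D=m(2n-m-1)/2$. The estimates are
$$q_i=W_iu(\Theta_i),\qquad W_1=I,\qquad W_{i+1}=W_iT(\Theta_i).$$
Writing $A_k=x_kx_k^T$, the algorithm is
$$\Theta(k+1)=\Theta(k)+\gamma_kH(\Theta(k))[A_k],\qquad H_{ij}(\Theta)[A]=\tfrac12\frac{\partial (q_i^TAq_i)}{\partial\theta_{i,j}}. \tag{2}$$
This is recursion (7) of [6], with unconstrained angles. The initial point is deterministic and arbitrary. The mean field is $h=H[\Gamma]$, and $\varphi_t$ is the flow of $\dot\Theta=h(\Theta)$. The target set is
$$\mathcal S=\{\Theta:\ q_i=\pm v_i,\ i=1,\dots,m\}.$$

Let $B$ be symmetric of order $N$. Write $\mathcal E_d$ for the span of the last $d$ coordinate vectors and $B[d]$ for the compression of $B$ to $\mathcal E_d$, that is, its trailing $d\times d$ block.

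**Definition.** $B$ has a *lock* if there are $d<d'$ in $\{1,\dots,N-2\}\cup\{N\}$ and an eigenvector $w\in\mathcal E_d$ for the largest eigenvalue $\mu$ of $B[d]$ such that

1. $w$ is also an eigenvector of $B[d']$, and
2. $B[d']$ has fewer than $d'-d$ eigenvalues larger than $\mu$, counted with multiplicity.

The covariance $\Gamma$ is *lock-free* if, at some point of $\mathcal S$, none of the deflated matrices $B_i=W_i^T\Gamma W_i$, $i\le m$, has a lock.

In particular, $B$ has no lock if
$$\text{for each }d\le N-2,\ \text{no top eigenvector of }B[d]\text{ is an eigenvector of }B[d+1]. \tag{3}$$

Put $f_B=\frac12u^TBu$. We call a critical point of $f_B$ *second-order* if its Hessian is negative semidefinite.

**Lemma 1.** *$f_B$ has a singular second-order critical point if and only if $B$ has a lock.*

At a regular point, $u$ is a local chart of the sphere. Suppose that $B$ has no lock and a simple top eigenvalue. Then each critical point of $f_B$ either is a regular, nondegenerate global maximum or has a positive Hessian eigenvalue.

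A *symmetry* is a map $\sigma$ of $\mathbb T$ that acts on each angle by $\theta\mapsto\pm\theta$ or $\theta\mapsto\pi\pm\theta$ and satisfies $q_i\circ\sigma=\pm q_i$ for all $i$. It maps trajectories of (2) to trajectories with the same data.

**Lemma 2.** *If $\Gamma$ is lock-free, then $\mathcal S$ is finite and the symmetries act transitively on it. The matrices $B_i$ at different points of $\mathcal S$ differ only by sign changes of coordinates.*

## 3. Convergence of the coupled recursions

In this section $\Gamma$ is lock-free.

### 3.1. Stability of the ODE

A map of $\mathbb T$ is *triangular* if its $i$th component depends only on $\Theta_1,\dots,\Theta_i$.

**Lemma 3.** *There are $\varepsilon_0,\kappa,c,C>0$ with the following property. Let $0\le\varepsilon\le\varepsilon_0$. Let $\Phi_0,\Phi_1,\dots$ be triangular maps, each within $\varepsilon$ in $C^1$ of $\varphi_\tau$ for some $\tau\in[1,2]$. For every integer $L\le\varepsilon^{-\kappa}$, outside a set of initial points of volume at most $Ce^{-cL}$, the orbit stays from time $L$ on within $C(\varepsilon+e^{-cL})$ of one point of $\mathcal S$.*

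Take $\varepsilon=0$, so that $L$ is unrestricted. The Borel–Cantelli lemma then gives the corrected stability statement.

**Result 1.** *Let $\Gamma$ be lock-free. The initial points with $\mathrm{dist}(\varphi_t\Theta,\mathcal S)>Ce^{-ct}$ have volume at most $Ce^{-ct}$. Almost every solution of the ODE converges exponentially to a point of $\mathcal S$.*

### 3.2. Entrance into a neighborhood of the solutions

Let the gains be nonincreasing with infinite sum. If $\gamma_k\le1$, the *block* starting at $k$ ends at the first $k^+$ such that $\sum_{k\le l<k^+}\gamma_l\ge1$. Put
$$\varepsilon(k)=\gamma_k+\max_{k\le r\le k^+}\Big\|\sum_{k\le l<r}\gamma_l(A_l-\Gamma)\Big\|.$$

**Lemma 4.** *If $\varepsilon(k)\le1$ and $k\le r\le k^+$, the map $\Theta(k)\mapsto\Theta(r)$ is within $C\varepsilon(k)$ in $C^1$ of the flow at time $\sum_{k\le l<r}\gamma_l$. Moreover,*
$$\mathrm P(\varepsilon(k)>\eta)\le C\gamma_k^{-1}e^{-c\eta^2/\gamma_k},\qquad 0<\eta\le1. \tag{4}$$

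The next lemma replaces the excitation hypothesis.

**Lemma 5.** *There are an integer $K$ and $\delta_0>0$ with the following property. Suppose that*
$$\gamma_k\le\delta_0,\qquad \gamma_{k+K}\ge(1-\delta_0)\gamma_k. \tag{5}$$
*Let $\mathcal U\subset\mathbb T$ be a measurable random set, determined by $(x_l)_{l\ge k+K}$, with $\mathrm{vol}\,\mathcal U\le v$. Then*
$$\mathrm P(\Theta(k+K)\in\mathcal U)\le Ce^{-c/\gamma_k}+C\gamma_k^{-C}v^{c}.$$

Fix $a>0$ and let $k$ satisfy (5). Consider $L=\lceil L_a\log(1/\gamma_k)\rceil$ consecutive blocks starting at $k+K$, and let $k'$ be their end. By (4), all of them satisfy $\varepsilon(\cdot)\le\gamma_k^{0.45}$, except with probability smaller than any power of $\gamma_k$.

On this event, let $\mathcal U$ be the set of points that the $L$ block maps send farther than $C\gamma_k^{0.45}$ from $\mathcal S$. Off this event, let $\mathcal U$ be empty. For large $L_a$, Lemmas 3 and 4 give $\mathrm{vol}\,\mathcal U\le Ce^{-cL}$; to apply Lemma 3, continue the sequence of maps by $\varphi_1$. Increase $L_a$ and apply Lemma 5. For $\gamma_k$ small enough and every initial point, we obtain
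$$\mathrm P\big(\mathrm{dist}(\Theta(k'),\mathcal S)>C\gamma_k^{0.45}\big)\le\gamma_k^{a}. \tag{6}$$

At $\Theta_*\in\mathcal S$, the derivative $G=h'(\Theta_*)$ is block triangular with negative definite diagonal blocks. Its eigenvalues therefore have negative real parts. By Lemma 4, there are a norm and $\beta<1$ such that, for $\Theta(l)$ near $\Theta_*$ and $\varepsilon(l)$ small,
$$\|\Theta(l^+)-\Theta_*\|\le\beta\|\Theta(l)-\Theta_*\|+C\varepsilon(l). \tag{7}$$

### 3.3. Decreasing gains

**Result 2.** *Let $\Gamma$ be lock-free, let (M1) or (M2) hold, and let the gains be nonincreasing. If*
$$\sum_k\gamma_k=\infty\qquad\text{and}\qquad\gamma_k\log k\to0, \tag{8}$$
*then from every initial point $\Theta(k)$ converges almost surely to a point of $\mathcal S$. For independent observations, (8) is also necessary for this conclusion.*

*Proof.* By (4), (8) and Borel–Cantelli, $\varepsilon(k)\to0$ almost surely. Infinitely many $k$ satisfy (5), since otherwise the gains would decay geometrically. Let $k\to\infty$ along these indices. By (6), with probability tending to one, both $\mathrm{dist}(\Theta(k'),\mathcal S)$ and $\sup_{l\ge k}\varepsilon(l)$ are small enough for (7) to apply to all later blocks. Then (7) and Lemma 4 give convergence. Its probability is therefore one.

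Now let the observations be independent. If $\sum\gamma_k<\infty$, then $\sum\gamma_k\|x_k\|^2$ is arbitrarily small with positive probability. A trajectory started outside $\mathcal S$ then stays away from it.

Suppose instead that $\gamma_k\ge b/\log k$ infinitely often, with $b>0$. The increment of $\theta_{1,n-1}$ is $\gamma_k(t_{n-1}^Tx_k)(q_1^Tx_k)$. Given the past, the two factors form a Gaussian vector with covariance between $\lambda_nI$ and $\lambda_1I$. So the increment lies in $[\eta,2\eta]$ with conditional probability at least $c'e^{-C\eta/\gamma_k}$, where $c'>0$ depends on $\eta$ and $\gamma_0$. By monotonicity,
$$\sum_{l\le k}e^{-C\eta/\gamma_l}\ge k^{1-C\eta/b}$$
infinitely often. For small $\eta$, the conditional Borel–Cantelli lemma gives infinitely many such increments, which rules out convergence. ∎

## 4. Asymptotic performance for a fixed gain

Let $\gamma_k=\gamma$.

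### 4.1. Distribution of the estimates

Let $\Gamma$ be lock-free and fix $\Theta_*\in\mathcal S$. To remove the sign ambiguities, let $\tilde\Theta(k)$ be the image of $\Theta(k)$ under a symmetry that takes the nearest point of $\mathcal S$ to $\Theta_*$. This changes none of the projectors $q_iq_i^T$. As in [6], let $C_\Theta$ solve
$$GC_\Theta+C_\Theta G^T+R=0,\qquad R=\sum_{l\in\mathbb Z}\mathrm{cov}\big(H(\Theta_*)[A_l],H(\Theta_*)[A_0]\big). \tag{9}$$
The series converges absolutely, because its terms are quadratic in the square-summable autocovariances of $(x_k)$.

**Result 3.** *Let $\Gamma$ be lock-free and let (M1) or (M2) hold. For every $p\ge2$ there is $C_p$ such that, as $\gamma\to0$,*
$$\gamma^{-1/2}\big(\tilde\Theta(k)-\Theta_*\big)\longrightarrow\mathcal N(0,C_\Theta)$$
*in law and in moments up to order $p$. The convergence is uniform over all initial points and all $k\ge C_p\gamma^{-1}\log(1/\gamma)$. The matrix $C_\Theta$ may be singular.*

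*Proof.* Apply (6) with $a=p$ at the time $k-\lfloor C_p\gamma^{-1}\log(1/\gamma)\rfloor$. Taking $C_p$ large makes $\gamma(k-k')$ as large a multiple of $\log(1/\gamma)$ as we wish. By (4), (6), (7) and inequality (C.1) of Appendix C, the following hold outside an event of probability at most $2\gamma^p$.

- For the symmetry $\sigma$ defining $\tilde\Theta(k)$, the error $\delta_l=\sigma\Theta(l)-\Theta_*$ is $O(\gamma^{0.45})$ for $k'\le l\le k$.
- $\|\gamma\sum_{l\in I}(A_l-\Gamma)\|\le\gamma^{0.7}$ for every interval $I\subset[k',k)$ with at most $\gamma^{-1/2}$ elements.

On this event,
$$\delta_{l+1}=(I+\gamma G)\delta_l+\gamma H(\Theta_*)[A_l-\Gamma]+\gamma\big(H(\Theta_*+\delta_l)-H(\Theta_*)\big)[A_l-\Gamma]+O(\gamma^{1.9}).$$
Iterate from $k'$ to $k$, using $\|(I+\gamma G)^r\|\le Ce^{-c\gamma r}$. The initial error and the last term contribute $O(\gamma^{0.9})$.

For the third term, cut $[k',k)$ into intervals of at most $\lfloor\gamma^{-1/2}\rfloor$ elements, all but one of full length. On each, the total variation of $\delta_l$ is at most $C\gamma\sum\mathrm{Tr}A_l=O(\gamma^{1/2})$. Hence the weights
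$$(I+\gamma G)^{k-1-l}\big(H(\Theta_*+\delta_l)-H(\Theta_*)\big)$$
have supremum and total variation $O(\gamma^{0.45}e^{-c\gamma(k-l)})$ there. By summation by parts, the interval contributes $O(\gamma^{1.15}e^{-c\gamma(k-l)})$. The sum over the intervals is $O(\gamma^{0.65})$. Thus
$$\gamma^{-1/2}\delta_k=Z+O(\gamma^{0.15}),\qquad Z=\sqrt\gamma\sum_{l=k'}^{k-1}(I+\gamma G)^{k-1-l}H(\Theta_*)[A_l-\Gamma].$$

The law of $Z$ depends neither on the initial point nor on $k$. By absolute convergence in (9), $\mathrm{cov}\,Z\to\int_0^\infty e^{tG}Re^{tG^T}dt=C_\Theta$.

Any linear functional of $Z$ is a centered Gaussian quadratic form $\sum_r b_r(g_r^2-1)$, with independent standard normal $g_r$. The bounded spectral density gives $\max|b_r|=O(\sqrt\gamma)$. So all cumulants of order at least three tend to zero, and $Z$ converges to $\mathcal N(0,C_\Theta)$ with all its moments. Since $\mathbb T$ is bounded, the exceptional event contributes $O(\gamma^{p/2})$ to the moments of order at most $p$ of the normalized error. ∎

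For the projector $P=\sum_{i\le m} q_iq_i^T$, a Taylor expansion gives
$$\mathrm E\|P(k)-P_*\|_{\rm Fro}^2=\gamma\,\mathrm{Tr}(JC_\Theta J^T)+o(\gamma),$$
where $J$ is the derivative of $\mathrm{Vec}\,P$ at $\Theta_*$. This is the misadjustment formula of [6], now valid uniformly over the initial points and times of Result 3.

### 4.2. Sharpness

**Result 4.** *Let (M1) or (M2) hold.*

*(a) For every $\Gamma$ there is an initial point such that, with probability tending to one as $\gamma\to0$, $\mathrm{dist}(\Theta(k),\mathcal S)\ge c$ for all $k\le c\gamma^{-1}\log(1/\gamma)$.*

*(b) If $\Gamma$ is not lock-free, then either $\mathcal S$ is uncountable, or there is an initial point for which the conclusion of (a) holds for all $k\le\gamma^{-6/5}$.*

*Proof.* By (4), we may assume that $\varepsilon(l)\le\gamma^{0.45}$ on all blocks considered.

(a) Start with $q_1=v_n$, an equilibrium of the first stage. By Lemma 4, the displacement of $\Theta_1$ after $b$ blocks is at most $Ce^{Cb}\gamma^{0.45}$.

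(b) Fix $\Theta_*\in\mathcal S$, and let $B_i$ be the first deflated matrix with a lock. Take a singular second-order critical point $\theta^\circ$ of $f_{B_i}$. If it is a global maximum, its first angle can be varied freely, by (1). The later stages can always be solved, so $\mathcal S$ is uncountable.

Otherwise, start the first $i$ stages at the equilibrium $(\Theta_{1*},\dots,\Theta_{i-1,*},\theta^\circ)$, where $q_i\ne\pm v_i$. The derivative $G^\circ$ of their mean field is block triangular. Its part for the first $i-1$ stages is exponentially stable, and its last diagonal block is symmetric negative semidefinite. Therefore $\sup_{t\ge0}\|e^{tG^\circ}\|<\infty$. The displacement $\delta_b$ after $b$ blocks then satisfies
$$\|\delta_b\|\le C\sum_{r<b}\big(\|\delta_r\|^2+\gamma^{0.45}\big).$$
Since $\gamma^{1/2}=o(\gamma^{0.45})$, induction gives $\|\delta_b\|=O(\gamma^{1/4})$ for $b\le\gamma^{-1/5}+1$. ∎

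Thus, when $\mathcal S$ is finite, lock-freeness is equivalent to a worst-case transient of order $\gamma^{-1}\log(1/\gamma)$.

## 5. Special covariance matrices

### 5.1. Lock-free matrices

**Result 5.**

*(a) If $\Gamma$ or $\Gamma^{-1}$ is tridiagonal with no zero on its subdiagonal, then $\Gamma$ is lock-free. This covers the covariance matrices of all non-white MA(1) and AR(1) processes.*

*(b) Toeplitz covariance matrices are lock-free outside a proper algebraic subset.*

*(c) For every $\Gamma$ with the eigenvalue gaps of Section 2, $O\Gamma O^T$ is lock-free for Haar-almost every orthogonal $O$.*

By (c), one fixed random rotation of the input almost surely makes Results 1–3 applicable to any such covariance, in both models.

*Proof.* Let $P_i=W_iW_i^T$ be the projector on $\mathrm{span}(v_i,\dots,v_n)$. Column $l$ of $W_i$ is supported on the first $l+i-1$ coordinates. Hence $P_i\mathcal E_d$ lies in the span of the last $d$ columns of $W_i$.

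(a) Let $Y$ be the tridiagonal matrix. Its eigenvalues are simple and its eigenvectors have nonzero last entries. So, for $d\le n-i+1$,
$$P_i\mathcal E_d=\mathrm{span}\{Y^rP_ie_n:\ 0\le r<d\}$$
has dimension $d$. It follows that $W_i^TYW_i$, which equals $B_i$ or $B_i^{-1}$, is again tridiagonal with no zero on its subdiagonal.

After sign changes, $B_i$ is therefore entrywise nonnegative with positive subdiagonal. In the inverse case we use that a positive definite tridiagonal matrix with negative subdiagonal has a positive inverse. By Perron–Frobenius, the top eigenvector $w$ of $B_i[d]$ is positive. The entry of $B_iw$ just before the support of $w$ is then positive, which gives (3).

(b) Let $E_d$ consist of the last $d$ columns of $I_n$. The polynomial
$$p_{i,d}(z)=\det\big(E_d^TP_i(zI-\Gamma)P_iE_d\big)$$
is a scalar multiple of the characteristic polynomial of $B_i[d]$. So (3) holds at all stages if the resultants of $p_{i,d}$ and $p_{i,d+1}$, with formal degrees $d$ and $d+1$, are nonzero for $i\le m$ and $d\le n-i-1$.

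For a simple spectrum, $P_i=\sum_{r\ge i}\prod_{s\ne r}(\Gamma-\lambda_sI)/(\lambda_r-\lambda_s)$. Multiply all these resultants over all orderings of the eigenvalues, and then by a high power of the discriminant. By symmetry, the result is a polynomial in the entries of $\Gamma$. It is nonzero at a tridiagonal Toeplitz matrix with nonzero subdiagonal. Indeed, for every ordering, the Krylov description in (a) makes the $p_{i,d}$ consecutive orthogonal polynomials, and these have no common root.

(c) Conditionally on the first $i-1$ eigenvectors, $B_i$ has an orthogonally invariant law and a simple top eigenvalue. Suppose that $B_i[d+1]$ has these two properties. Almost surely, the coordinate vector deleted in passing to $B_i[d]$ has a nonzero projection on each eigenspace. The secular equation and interlacing then place the top eigenvalue of $B_i[d]$ strictly between the two largest eigenvalues of $B_i[d+1]$. It is simple, and $B_i[d]$ is again orthogonally invariant. Downward induction gives (3). ∎

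### 5.2. A covariance matrix that traps the algorithm

**Result 6.** *Let $n\ge3$ and $\Gamma=\mathrm{diag}(a_1,\dots,a_n)$ with $0<a_2<\dots<a_n<a_1$, so that $v_1=e_1$.*

*(a) For a nonempty open set of initial points, the ODE satisfies $\|q_1(t)-e_n\|\le\frac12$ for all $t\ge0$.*

*(b) Let the observations be independent and Gaussian, and let the gains be nonincreasing with $\sum\gamma_k^{n-1}<\infty$. From every initial point, with positive probability, $\|q_1(k)-e_n\|\le\frac12$ for all large $k$.*

In particular, each schedule $\gamma_k=(k+1)^{-\alpha}$ with $\alpha>0$ fails for some covariance matrix.

*Proof.* Only the first stage matters. Put $y_j=\theta_j-\pi/2$. The mean field is
$$h_j=\rho_j^2c_js_j\big(a_{j+1}-(u^j)^T\Gamma u^j\big).$$
In a small box $\max|y_j|<r$, the vector $u^j$ is close to $e_j$ for $j\ge2$. There, $\|q_1-e_n\|\le\frac12$ and
$$|h_1|\le C\rho_1^2,\qquad y_jh_j\le-c\rho_j^2y_j^2\le-c\rho_{j-1}^2\quad(j\ge2). \tag{10}$$

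(a) Inside the box, $|y_j|$ is nonincreasing for $j\ge2$, and $\int\rho_1^2\,dt\le Cy_2(0)^2$. So $y_1$ moves by at most $Cy_2(0)^2$, and solutions with small $y(0)$ never leave.

(b) Start at a time $k_0$ with $\gamma_{k_0}\le1$. Put $\zeta=\|y(k_0)\|^2+\sum_{k\ge k_0}\gamma_k^{n-1}$, let $\tau$ be the exit time from the box, and set
$$S_j=\mathrm E\sum_{k_0\le k<\tau}\gamma_k^{\,j}\rho_j(k)^2 .$$
The increment of $y_j$ is bounded by $\gamma_k|\rho_j|\|x_k\|^2$. For $j\ge2$ and $k<\tau$, (10) therefore bounds the conditional mean increment of $y_j^2$ by $-c\gamma_k\rho_{j-1}^2+C\gamma_k^2\rho_j^2$. Multiply by the nonincreasing weights $\gamma_k^{j-2}$ and sum:
$$cS_{j-1}\le y_j(k_0)^2+CS_j .$$
Since $S_{n-1}\le\zeta$, we get $S_1\le C\zeta$. Up to time $\tau$, both the expected total drift of $y_1$ and the variance of its martingale part are at most $CS_1$.

For $j\ge2$ and $p=n-2$, the conditional mean increment of $y_j^{2p}$ is at most
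$$\gamma_k\rho_j^2\big(-cy_j^{2p}+C\gamma_ky_j^{2p-2}+C\gamma_k^{2p-1}\big)\le C\gamma_k^{n-1}.$$
The maximal inequalities now show that $\mathrm P(\tau<\infty)\to0$ as $\zeta\to0$.

It remains to make $y(k_0)$ small for a large $k_0$. The observation $x=u+\sum b_jt_j$ changes $\theta_j$ by $\gamma_k\rho_jb_j$. We can thus set $\theta_{n-1},\dots,\theta_2$ to zero in turn, move to $y=0$ in one step, and wait there with $x=0$. By continuity and full support of the data, $y(k_0)$ is arbitrarily small with positive probability. ∎

## 6. Conclusion

For the Gaussian models considered, lock-freeness gives almost sure convergence from every initial point under (8). It also gives the Gaussian error law after a transient of optimal order, and it is necessary for a transient of that order when the optimal angles form a finite set.

We have not classified almost sure convergence for every matrix with a lock; Result 6 shows only that it can fail. Our constants are not explicit in $n$. The variant of the algorithm that blocks updates leaving $[-\pi/2,\pi/2]$ is not covered.

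## Appendix A. Proof of Lemmas 1 and 2

**A singular second-order critical point gives a lock.** Let $j\ge2$ be the largest index with $c_j=0$. Put $d=N-j$, $w=u\in\mathcal E_d$, $p=u^j$ and $V=\mathrm{span}(p)\oplus\mathcal E_d$. By (1), the angles $\theta_j,\dots,\theta_{N-1}$ form a chart of the unit sphere of $V$ at $w$. So $w$ is a top eigenvector of the compression of $B$ to $V$, and hence of $B[d]$. Let $\mu$ be its eigenvalue and put $g=(B-\mu I)w$. Then $g\perp V$.

When $c_j=0$, the function $f_B$ does not depend on $\theta_1,\dots,\theta_{j-1}$. The corresponding diagonal block of the Hessian vanishes, so semidefiniteness forces $\partial_r\partial_jf_B=0$ for $r<j$. As these angles vary, $\partial_jf_B=-s_j\rho_j\,g^Tu^j$. Therefore $g$ is orthogonal to $u^j$ and to all its partial derivatives.

Let $l$ be the largest index in $\{2,\dots,j-1\}$ with $c_l=0$, or $l=0$ if there is none. Then $u^j$ and the $\partial_ru^j$ with $l<r<j$ form a basis of $\mathrm{span}(e_{l+1},\dots,e_j)$. With $d'=N-l$, we get $g\perp\mathcal E_{d'}$ and $V\subset\mathcal E_{d'}$. So $w$ is an eigenvector of $B[d']$. Since $\dim V=d+1$, the Courant–Fischer theorem leaves at most $d'-d-1$ eigenvalues above $\mu$.

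**A lock gives such a point.** Normalize $w$. We first find a space $V$ of dimension $d+1$, with $\mathcal E_d\subset V\subset\mathcal E_{d'}$, on which the form $B-\mu I$ is nonpositive.

If $\mu$ is multiple in $B[d]$, some top eigenvector lies in $\mathcal E_{d-1}$. Use it as $w$, take $V=\mathcal E_d$, and replace $(d,d')$ by $(d-1,d)$.

If $\mu$ is simple, the form is negative definite on $\mathcal E_d\cap w^\perp$, and $w$ is in its kernel on $\mathcal E_{d'}$. The form-orthogonal complement of $\mathcal E_d\cap w^\perp$ in $\mathcal E_{d'}\cap w^\perp$ has dimension $d'-d$. By condition 2, it contains a nonzero vector on which the form is nonpositive. Adjoin this vector to $\mathcal E_d$.

Let $p$ be a unit vector of $V$ orthogonal to $\mathcal E_d$. Put $j=N-d$, $l=N-d'$ and $g=(B-\mu I)w\in\mathrm{span}(e_1,\dots,e_l)$. Choose angles with $u^j=p$, $c_j=0$ and $u=w$. If $l\ge2$, choose them also so that $c_l=0$ and $u^l\perp g$. If $l=0$, then $g=0$.

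Displace the angles by $O(\delta)$. Then $g^Tu^j=O(\delta^2)$, because it equals $c_l\cdots c_{j-1}g^Tu^l$ when $l\ge2$. Write $u=z+\alpha(u^j-p)$, where $\alpha=c_j\rho_j=O(\delta)$ and $z=w+O(\delta)$ lies in $V$. Then
$$2f_B-\mu=z^T(B-\mu I)z+2\alpha\,g^Tu^j+O(\delta^3)\le O(\delta^3).$$
So the chosen point is a singular second-order critical point. This proves Lemma 1.

**Symmetries.** Consider one stage. A map $\sigma$ acting on each angle by $\pm\theta$ or $\pi\pm\theta$ changes only the signs of the $c_j$ and $s_j$. Hence $u\circ\sigma=\Omega u$ and, by (1), $T\circ\sigma=\Omega T\Omega'$, for diagonal sign matrices $\Omega,\Omega'$. Every $\Omega$ occurs: $\theta_j\mapsto-\theta_j$ flips coordinate $j+1$, and $\theta_1\mapsto\pi-\theta_1$ flips coordinate $1$.

Suppose that $\theta$ is regular and $u(\theta')=\Omega u(\theta)$. The absolute values of the coordinates of $u$ determine all $|c_j|$, so $\theta'=\sigma\theta$ for some such $\sigma$. If a coordinate of $u(\theta)$ vanishes, the flip of that coordinate fixes $\theta$. Composing with such flips, we can arrange that $u\circ\sigma=\Omega u$ identically.

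Let $\Theta\in\mathcal S$ be a point as in the definition of lock-freeness. All its stages are regular, by Lemma 1. Let $\Theta'\in\mathcal S$. Suppose that $\sigma$ has been built on the stages before $i$, with $W_i\circ\sigma=W_i\Omega_i$. Then $u(\Theta_i')=\pm\Omega_iu(\Theta_i)$. The preceding paragraph extends $\sigma$ to stage $i$, with $q_i\circ\sigma=\pm q_i$ and $W_{i+1}\circ\sigma=W_{i+1}\Omega_{i+1}$. Induction proves Lemma 2. ∎

## Appendix B. Proof of Lemma 3

First consider one stage, with the gradient flow of $f=f_B$. Write $z_b$ for the orbit. For small $\varepsilon$, the $\Phi_b$ are diffeomorphisms whose inverses have Jacobians bounded by some $C_1\ge1$.

**Length of an orbit.** The analytic function $f$ has finitely many critical values $f_r$. The Łojasiewicz inequality [11] and compactness give $\|\nabla f\|\ge c\min_r|f-f_r|^{1-\kappa}$ for some $\kappa\in(0,1)$. Put
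$$\psi=\sum_r\mathrm{sgn}(f-f_r)|f-f_r|^\kappa .$$
The length of any arc of the flow is at most $C$ times the increase of $\psi$ along it. Since $\psi$ is $\kappa$-Hölder,
$$\mathrm{dist}(z_{b+1},z_b)\le C\big(\psi(z_{b+1})-\psi(z_b)\big)+C\varepsilon^\kappa .$$
So the first $L\le\varepsilon^{-\kappa}$ steps have bounded total length.

**Local behavior.** For small $\varepsilon$, each maximum $z_*$ is the center of an *absorbing* ball, in which $\|\Phi_bz-z_*\|\le\beta\|z-z_*\|+\varepsilon$ with $\beta<1$. We claim that every other point is the center of a *transient* ball. This means that the points whose orbit, started at any given time, stays in the ball for $\ell$ steps have volume at most $Ce^{-c\ell}$.

Near a noncritical point, each step increases $f$ by a fixed amount, so long stays are impossible.

At a critical point that is not a maximum, let $\mu$ be the least positive Hessian eigenvalue. Split each vector as $\delta^++\delta^-$ along the positive and nonpositive spectral subspaces. In a small ball, $\Phi_b'$ is within $\eta$ of $e^{\tau\nabla^2f}$, where $4\eta<e^\mu-1$. Suppose that the difference of two points of the ball satisfies $\|\delta^-\|\le\|\delta^+\|$. The difference $\tilde\delta$ of their images satisfies
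$$\|\tilde\delta^+\|\ge(e^\mu-2\eta)\|\delta^+\|,\qquad\|\tilde\delta^-\|\le(1+2\eta)\|\delta^+\|.$$
The cone is thus preserved and expanded. On each slice parallel to the positive subspace, the points that stay for $\ell$ steps have diameter at most $Ce^{-c\ell}$. Fubini's theorem proves the claim.

**Counting.** Take a finite cover by these balls. There is $r>0$ such that the $r$-neighborhood of any point lies in one of them. Put $b_0=0$. Choose a ball containing the $r$-neighborhood of $z_{b_s}$, and let $b_{s+1}$ be the exit time from it, truncated at $L$. The length bound limits the number of these stays to a constant $J$.

Suppose that the orbit meets no absorbing ball up to time $L$. Given $Q\ge1$, put $\alpha=(1+Q)^{-J}$. Some stay satisfies $b_{s+1}-b_s\ge Qb_s+\alpha L$, since otherwise the stays would not add up to $L$. The initial points of these orbits therefore have volume at most
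$$C\sum_{b\ge0}C_1^{\,b}e^{-c(Qb+\alpha L)}\le Ce^{-c\alpha L}$$
for $Q$ large. Use this bound at time $\lfloor L/2\rfloor$, and contraction in the absorbing balls afterwards. This proves the lemma for one stage.

**Coupling.** Assume the lemma for the first $i-1$ stages, and apply it with $L'=\lceil\alpha'L\rceil$, for a small $\alpha'>0$. Outside an exponentially small set of their initial values, these stages stay from time $L'$ on within $\varepsilon'=C(\varepsilon+e^{-cL'})$ of one solution.

Fix such an initial value. From time $L'$ on, stage $i$ evolves by maps within $C\varepsilon'$ in $C^1$ of the gradient flow of $f_{B_i}$. After decreasing $\kappa$ and $\varepsilon_0$, the one-stage result applies to the next $L-L'$ steps for all large $L$. Bounded $L$ is trivial. Pulled back to time zero, its exceptional set has volume at most $C^{L'}e^{-c(L-L')}$, which is exponentially small if $\alpha'$ is small. Fubini's theorem completes the induction. ∎

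## Appendix C. Proof of Lemma 4

If $\varepsilon(k)\le1$, then $\sum\gamma_l\|A_l\|=\mathrm{Tr}\sum\gamma_lA_l\le C$ over the block. So the pair $X_l=(\Theta(l),\partial\Theta(l)/\partial\Theta(k))$ is bounded and has bounded total variation. It satisfies $X_{l+1}=X_l+\gamma_l\hat H(X_l)[A_l]$, with $\hat H$ smooth in $X$ and linear in $A$. Summation by parts gives
$$\sum_{k\le l<r}\gamma_l\hat H(X_l)[A_l-\Gamma]=O(\varepsilon(k)).$$
Gronwall's inequality, applied to the ODE and its variational equation, proves the first assertion.

In both models, the covariance of any finite stack of the $x_l$ has norm at most $C$. Let $I$ be an interval on which $\gamma_l\le\gamma$ and $\sum_I\gamma_l\le\tau$. The Hanson–Wright inequality [16], applied entrywise, gives
$$\mathrm P\Big(\Big\|\sum_{l\in I}\gamma_l(A_l-\Gamma)\Big\|>\eta\Big)\le C\exp\Big(-c\min\Big\{\frac{\eta^2}{\gamma\tau},\frac\eta\gamma\Big\}\Big). \tag{C.1}$$
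The partial sums of $\gamma_lA_l$ increase in the semidefinite order. Up to an error $O(\gamma_k)$, the maximum in $\varepsilon(k)$ is therefore attained on a deterministic grid of $O(1/\gamma_k)$ indices. A union bound gives (4), which is trivial when $\eta=O(\gamma_k)$. ∎

## Appendix D. Proof of Lemma 5

### D.1. A rank condition

Let $z=(z_0,\dots,z_{M-1})\in\mathbb R^M$, extended by zeros in both directions. Define, with angles lifted to $\mathbb R$,
$$y_k=O(z_k,\dots,z_{k-n+1})^T,\qquad\vartheta_{k+1}=\vartheta_k+H(\vartheta_k)[y_ky_k^T].$$

**Claim.** *There is $M$ such that, for every $\vartheta_0$, the map $z\mapsto\vartheta_{M+n-1}$ has rank $D$ at some point.*

Full rank is an open condition on $\vartheta_0$, and appending zeros to $z$ does not change the endpoint. By compactness, it suffices to find $M$ for each fixed $\vartheta_0$. Put $a=Oe_1$, so that $a_1\ne0$.

**Step 1: the functions $H_{ij}(\cdot)[aa^T]$ have mean zero and are linearly independent.** They have mean zero because they are derivatives of periodic functions. Suppose that $\nu^TH[aa^T]\equiv0$, and let $\nu_i$ be the last nonzero block of $\nu$. The earlier stages do not involve $\Theta_i$, so subtracting the mean over $\Theta_i$ gives $\nu_i^T\nabla_{\Theta_i}(a^Tq_i)^2\equiv0$.

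Take $\theta_{l,1}=\pi/2$ for $l<i$. Then $b=W_i^Ta$ has $b_1=\pm a_1\ne0$, and analyticity gives $\nu_i^T\nabla(b^Tu)\equiv0$. But
$$b^Tu=(b_1c_1+b_2s_1)c_2\cdots c_{N-1}+\text{terms free of }\theta_1$$
has a nonzero Fourier coefficient at every frequency in $\{\pm1\}^{N-1}$. Hence $\nu_i=0$, a contradiction.

**Step 2: separating angles from inputs.** Ax's theorem [2] states the following. If $g_1,\dots,g_r\in\mathbb C[[z]]$ have no constant term and are linearly independent over $\mathbb Q$, then
$$\mathrm{trdeg}_{\mathbb C}\,\mathbb C(g_1,\dots,g_r,e^{g_1},\dots,e^{g_r})\ge r+\mathrm{rank}(\partial g/\partial z).$$

The components of all the $\vartheta_k-\vartheta_0$ are entire functions of $z$ and are $O(\|z\|^2)$ at the origin. Let $\phi=(\phi_1,\dots,\phi_r)$ be a basis of the free abelian group that they generate. By the recursion, each $\phi_l$ is a polynomial in $z$ and the $e^{\pm\mathrm i\phi_j}$. Applied to $(z,\mathrm i\phi)$, Ax's theorem gives
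$$\mathrm{trdeg}_{\mathbb C}\,\mathbb C(z,e^z,e^{\mathrm i\phi})\ge2M+r.$$
So the components of $z$ and $e^{\mathrm i\phi}$ are algebraically independent. This yields the following principle.

**(P)** Let an expression be polynomial in $z$ and a trigonometric polynomial in the $\vartheta_k$. If it vanishes along all trajectories, it still vanishes when $\phi(z)$ is replaced by an arbitrary vector of $\mathbb R^r$, unrelated to $z$.

**Step 3: no rational relation at a late time.** Regard $\vartheta_k$ as a function of free variables $z_0,\dots,z_{k-1}$, and put
$$\Lambda_k=\{\nu\in\mathbb Q^D:\ \nu^T(\vartheta_k-\vartheta_0)\equiv0\}.$$
Setting $z_0=0$ shifts time by one, so $\Lambda_{k+1}\subset\Lambda_k$. Hence $\Lambda_k=\Lambda$ for all $k\ge k_1$, for some $k_1\ge n$. For $k_1\le k\le M$, the substitution in (P) lets $\vartheta_k$ range over $\vartheta_0+\Lambda^\perp$.

If $\nu\in\Lambda$, then $\nu^TH(\vartheta_{k_1})[y_{k_1}y_{k_1}^T]\equiv0$. By (P) with $M>k_1$,
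$$\sum_{i,j}\nu_{ij}\,\rho_j(\Theta_i)\,(y^TW_it_j)(y^Tq_i)=0\qquad(y\in\mathbb R^n,\ \Theta\in\vartheta_0+\Lambda^\perp).$$
The quadratic forms $(y^TW_it_j)(y^Tq_i)$ have nonzero, mutually orthogonal symmetric matrices. So every $\nu_{ij}\rho_j(\Theta_i)$ vanishes on $\vartheta_0+\Lambda^\perp$.

Suppose that $\Lambda\ne0$. Choose a coordinate $(i,j)$ that is not identically zero on $\Lambda$, with $j$ maximal for this $i$. Then $\Lambda^\perp$ contains the directions $(i,l)$ for $l>j$. Hence $\rho_j(\Theta_i)=1$ somewhere on $\vartheta_0+\Lambda^\perp$, a contradiction. Thus $\Lambda=0$.

**Step 4: no relation across late times.** Take $M=k_1+Dn$. Suppose that there is a nontrivial rational relation among the components of the $\vartheta_k-\vartheta_0$, $k_1\le k\le M$. Let $k$ be the last time involved and $\nu\ne0$ its coefficient. Step 3 gives $k>k_1$.

The coefficient of $z_{k-1}^2$ in the relation is $\nu^TH(\vartheta_{k-1})[aa^T]$, which must vanish identically. By (P) and Step 3, $\nu^TH[aa^T]\equiv0$ on $\mathbb T$, contradicting Step 1. Therefore $\vartheta_{k_1},\dots,\vartheta_M$ may be given arbitrary values in (P).

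**Step 5: the rank.** By the chain rule, $\partial\vartheta_{M+n-1}/\partial z$ is an expression of the type considered in (P). Treat the angles as unrelated to $z$. Put $z_l=\delta$ for $l=k_1,k_1+n,\dots,k_1+(D-1)n$, and $z_l=0$ otherwise. For each of these $D$ indices, column $l$ equals
$$2\delta\sum_{j=1}^nH(\vartheta_{l+j-1})\big[Oe_je_j^TO^T\big]+O(\delta^3).$$
As the angles vary, these sums span $\mathbb R^D$. Indeed, a vector $\nu$ orthogonal to all of them makes $\nu^TH[aa^T]$ constant, and then $\nu=0$ by Step 1.

The $D$ sums involve disjoint sets of angles, so they can be chosen linearly independent. The corresponding minor is then nonzero for small $\delta\ne0$. By (P), it cannot vanish along all trajectories. This proves the claim.

### D.2. From rank to probability

Put $K=M+n-1$. In model (M2), set $z=\sqrt{\gamma_k}(\xi_k,\dots,\xi_{k+M-1})$. Then $\Theta(k+K)=F(\omega,z)$ with $F$ analytic. The parameter $\omega$ consists of $\Theta(k)$, the ratios $\gamma_{k+l}/\gamma_k$ for $l<K$, and the $2(n-1)$ neighboring samples multiplied by $\sqrt{\gamma_k}$.

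In model (M1), set $z=\sqrt{\gamma_k}(x_k,\dots,x_{k+K-1})$. No neighboring samples occur, and the inputs of D.1, with $O=I$, form a linear subspace of the possible values of $z$.

In both cases, at each $\omega_0=(\vartheta_0,\mathbf 1,\mathbf 0)$, some $D\times D$ minor $\Delta(\omega_0,\cdot)$ of $\partial_zF$ is not identically zero. It vanishes at $z=0$. By analyticity, one of its directional derivatives, of some order $\ell\ge1$, is nonzero there. That derivative stays bounded away from zero for $\omega$ near $\omega_0$ and $\|z\|\le r$.

If $|g^{(\ell)}|\ge c$ on an interval, then $\{|g|\le\eta\}$ has length at most $C\eta^{1/\ell}$; see [5]. Applying this on parallel lines gives
$$\mathrm{vol}\{\|z\|\le r:\ |\Delta(\omega,z)|\le\eta\}\le C\eta^{1/\ell}.$$

Cover the rest of the ball by $O(\eta^{-\dim z})$ cubes of side $c'\eta$, each containing a point where $|\Delta|>\eta$. At that point, the matrix of the minor has least singular value at least $c\eta$. For small $c'$, the matrix varies by less than half this amount over the cube. On each slice of the cube in the $D$ selected variables, $F$ is therefore injective, with Jacobian at least $c\eta^D$. If $\mathrm{vol}\,\mathcal U\le v$, it follows that
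$$\mathrm{vol}\{\|z\|\le r:\ F(\omega,z)\in\mathcal U\}\le C\eta^{1/\ell}+C\eta^{-D-\dim z}v\le Cv^c, \tag{D.1}$$
on choosing $\eta$ as a small power of $v$. By compactness of $\mathbb T$, (D.1) holds with uniform constants for $\omega$ in a neighborhood of $\mathbb T\times\{\mathbf 1\}\times\{\mathbf 0\}$.

For $\delta_0$ small, (5) and Gaussian tails ensure that $\omega$ lies in this neighborhood and $\|z\|\le r$, except with probability at most $Ce^{-c/\gamma_k}$.

Finally, condition on all samples other than those in $z$. This fixes both $\omega$ and $\mathcal U$. By the lower spectral bound, every finite linear combination of samples has variance at least $c$ times the sum of its squared coefficients. So the conditional covariance of $z$ is at least $c\gamma_kI$, and its conditional density is at most $C\gamma_k^{-(\dim z)/2}$. Together with (D.1), this proves the lemma. ∎

## References

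[1] Z. Allen-Zhu, Y. Li, First efficient convergence for streaming k-PCA: a global, gap-free, and near-optimal rate, in: Proc. FOCS, 2017.

[2] J. Ax, On Schanuel's conjectures, Ann. of Math. 93 (1971) 252–268.

[3] M. Benaïm, Dynamics of stochastic approximation algorithms, in: Séminaire de Probabilités XXXIII, Springer, 1999, pp. 1–68.

[4] O. Brandière, M. Duflo, Les algorithmes stochastiques contournent-ils les pièges?, Ann. Inst. H. Poincaré Probab. Statist. 32 (1996) 395–427.

[5] A. Carbery, M. Christ, J. Wright, Multidimensional van der Corput and sublevel set estimates, J. Amer. Math. Soc. 12 (1999) 981–1015.

[6] J.-P. Delmas, Performances analysis of a Givens parametrized adaptive eigenspace algorithm, Signal Processing 68 (1998) 87–105.

[7] C. Jin, R. Ge, P. Netrapalli, S.M. Kakade, M.I. Jordan, How to escape saddle points efficiently, in: Proc. ICML, 2017.

[8] S. Kumar, P. Sarkar, Streaming PCA for Markovian data, in: Proc. NeurIPS, 2023.

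[9] E. Levin, J. Kileel, N. Boumal, The effect of smooth parametrizations on nonconvex optimization landscapes, Math. Programming 209 (2025).

[10] X. Li, W.B. Wu, Moment-accurate Gaussian mixtures for constant-step stochastic approximation, arXiv:2610.05595, 2026.

[11] S. Łojasiewicz, Une propriété topologique des sous-ensembles analytiques réels, in: Les Équations aux Dérivées Partielles, CNRS, Paris, 1963, pp. 87–89.

[12] S.P. Meyn, R.L. Tweedie, Markov Chains and Stochastic Stability, Springer, London, 1993.

[13] R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, Ann. Probab. 18 (1990) 698–712.

[14] J. Qiu, B. Ma, A. Milzarek, J. Zhang, Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov–Perron framework, arXiv:2608.03001, 2026.

[15] P.A. Regalia, An adaptive unit norm filter with applications to signal analysis and Karhunen–Loève transformations, IEEE Trans. Circuits and Systems 37 (1990) 646–649.

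[16] M. Rudelson, R. Vershynin, Hanson–Wright inequality and sub-Gaussian concentration, Electron. Commun. Probab. 18 (2013), no. 82.

[17] S. Vlaski, A.H. Sayed, Second-order guarantees of stochastic gradient descent in non-convex optimization, arXiv:1908.07023, 2019.

[18] M. Wiedmann, D. Burgarth, G. Dirr, T. Schulte-Herbrüggen, E. Malvetti, C. Arenz, On the convergence of the variational quantum eigensolver and quantum optimal control, arXiv:2509.05295, 2025.
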